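\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bcut}{\beta_{\mathrm{cut}}}
\newcommand{\bloc}{\beta_{\mathrm{loc}}}

\begin{document}

\title{Local versus Global Repair: Sub-packetization of Near-Optimal
Constant-Rate MDS Array Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
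An MDS array code can be tailored to repair one prescribed failure set cheaply, but a storage system needs a single code for all failure sets. Zhang, Li, and Hu asked when such local optima are compatible, and how much is lost when they are not. We study this question for centralized linear repair of $h$ failures from $d$ helpers in an $(n,k,\ell)$ code. We work over sufficiently large fields and assume that $d-k$ and $k-h$ are at least a fixed fraction of $n$.

For $1/n\le\varepsilon\le1$, we prove that the least sub-packetization at which one code repairs every instance within a factor $1+\varepsilon$ of the cut-set bound is $(n/(\varepsilon h))^{\Theta(1)}$. For fixed $\varepsilon$ it is $n/h$, up to a factor nearly logarithmic in $n/h$. Thus a sub-packetization independent of the length suffices for every failure set of linear size. The codes are not explicit. We also exhibit a local--global gap that no bounded family of instances detects. Fix $\ell$, let $h=\Omega(n)$, and suppose that the cut-set download per helper lies a sufficiently small positive constant below an integer. Then any bounded number of instances can be served within $o(n)$ of their local optima, yet every linear code over any field misses the local optimum by $\Omega(n)$ on almost all instances.
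\end{abstract}

\section{Introduction}\label{sec:intro}

An $(n,k,\ell)$ maximum distance separable (MDS) array code spreads $k\ell$ field symbols over $n$ nodes, $\ell$ per node, so that the data survive the loss of any $r=n-k$ nodes. The number $\ell$ is the sub-packetization. When $h\le k$ nodes fail, a repair center rebuilds them from data sent by $d$ helpers. It must download at least
\[
 \bcut=\frac{dh\ell}{d-k+h}
\]
symbols. This is the cut-set bound~\cite{DGWWR10,CJMRS13}.

High-rate codes that meet this bound have large nodes. Ye and Barg~\cite{YB17a} meet it for all $h$ and $d$ with $\ell=\operatorname{lcm}(1,\dots,r)^n$. The later multi-failure constructions~\cite{Ye20,Zha24} are smaller but remain exponential in $n$. For one failure, $\ell=s^{\lceil n/s\rceil}$ suffices, where $s=d-k+1$~\cite{LWHY24}, and $\ell\ge\exp(\Omega(k/r))$ is necessary when $d=n-1$~\cite{AG19}.

Allowing a factor $1+\varepsilon$ reduces the node size. Rawat, Tamo, Guruswami, and Efremenko~\cite{RTGE18} obtain $\ell=r^{\lceil1/\varepsilon\rceil}$ for one failure and $d=n-1$. Ramkumar, Raviv, and Tamo~\cite{RRT25} handle several failures and arbitrary helpers, with $\ell=O(\log n)$ for fixed $r$ and $\varepsilon$. These are the closest earlier constructions to ours. Their sub-packetization grows rapidly with $r$, and hence with $n$ at constant rate.

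The general tradeoff between bandwidth, sub-packetization, and field size is Open Problem~9 of the survey~\cite{RBS22}. Liu and Wu~\cite{LW26} and Wu~\cite{Wu26} proved counting bounds for fixed $\ell$. Zhang, Li, and Hu~\cite{ZLH26} unified and extended them by attaching two mixed-alphabet codes to a repair scheme. All these bounds are \emph{local}: they examine one failure set and one helper set. A \emph{global} requirement, in which one code must serve many instances, can be strictly harder. For $r=\ell=2$ it raises the average single-node bandwidth from $k+1$ to about $5k/4$~\cite{ZLH25}. We paraphrase the question with which~\cite{ZLH26} ends.

\begin{openproblem}[{\cite[Section 6]{ZLH26}}]
For which families of repair instances can one code meet every local optimum? How large is the loss for the other families?
\end{openproblem}

We address this problem at constant rate over large fields. Here the local problem is easy, so any further cost comes from compatibility alone. Put
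\begin{equation}\label{eq:param}
 s=d-k+h,\qquad b=\lceil h\ell/s\rceil,\qquad \rho=bs-h\ell,\qquad \bloc=bd-\rho .
\end{equation}
The local optimum is $\bloc$ (Lemma~\ref{lem:local}). It is close to $\bcut$ once $\ell$ is a large multiple of $n/h$. We show that almost the same sub-packetization suffices globally, and that the remaining gap is real.

\subsection{Our contributions}

Fix $\delta\in(0,1)$. The constants $c,C>0$ depend only on $\delta$ and may differ between statements. We write $\lg x=\max\{2,\log_2x\}$. Our regime is
\begin{equation}\label{eq:regime}
 d\ge k+\delta n,\qquad 1\le h\le k-\delta n,\qquad h+d\le n .
\end{equation}

\paragraph{Result 1: one code for all instances.}
For all $n,k,\ell$ and $0<\varepsilon\le1$, over every sufficiently large field, there is an MDS code that repairs every failure set from every set of $d\ge k+\delta n$ helpers with bandwidth at most
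\[
 (1+\varepsilon)\bcut+n\lg\ell\,(\varepsilon^{-1}\lg\lg\ell)^{C}
\]
(Theorem~\ref{thm:upper}). The helpers send stored symbols without computation, so the same bound holds for the number of symbols read. If $h=\Omega(n)$, the second term is negligible for a large constant $\ell$. We know of no earlier high-rate construction that is near-optimal in this regime with bounded $\ell$.

\paragraph{Result 2: a local--global gap.}
Assume~\eqref{eq:regime} and $(\rho+1)\ell^3\le ch$. Then every linear MDS array code, over any field, needs linear repair bandwidth greater than $\bloc+ch$ on all but a fraction $e^{-ch}$ of the instances (Theorem~\ref{thm:lower}). Over large fields $\bloc$ is attainable for each instance separately. Hence no local method, including the linear program of~\cite{ZLH26}, can give this bound there.

\paragraph{Result 3: the tradeoff.}
Let $\ell^*(\varepsilon)$ be the least $\ell$ for which some linear $(n,k,\ell)$ MDS array code, over some finite field, linearly repairs every $h$ nodes from every $d$ helpers with bandwidth at most $(1+\varepsilon)\bcut$. Under~\eqref{eq:regime} and for $1/n\le\varepsilon\le1$,
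\[
 c\max\Bigl\{\frac nh,\ \varepsilon^{-1/4}\Bigr\}\ \le\ \ell^*(\varepsilon)\ \le\ \frac nh\,\lg\frac nh\,\Bigl(\varepsilon^{-1}\lg\lg\frac nh\Bigr)^{C}
\]
(Corollary~\ref{cor:tradeoff}). Table~\ref{tab:cases} lists three consequences.

\paragraph{Result 4: bounded families are asymptotically compatible.}
Fix $m$ and $\ell$. There is $\Delta=O_{m,\ell}(r^{1-1/m})$ such that any $m$ instances with $h\le k$ and $\rho\ge\Delta$ are repaired within $\Delta$ of their local optima by a single code over a large field (Theorem~\ref{thm:few}). No growth of $\ell$ with $m$ is needed.

\begin{table}[ht]
\centering\small
\caption{The least sub-packetization under~\eqref{eq:regime}, for $1/n\le\varepsilon\le1$ and up to constant factors.}
\label{tab:cases}
\begin{tabular}{@{}ll@{}}
\toprule
Parameters & $\ell^*(\varepsilon)$\\
\midrule
Any $h$ and $\varepsilon$ & $(n/(\varepsilon h))^{\Theta(1)}$\\
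Fixed $\varepsilon$, $n/h\to\infty$ & between $n/h$ and $(n/h)\log^{1+o(1)}(n/h)$\\
$h=\Theta(n)$ & $\varepsilon^{-\Theta(1)}$, with both bounds independent of $n$\\
\bottomrule
\end{tabular}
\end{table}

Our constructions use generic coefficients, and the field size supplied by the proofs is exponential in $n$. We do not determine the tradeoff over small fields or the exact exponent of $\varepsilon$.

\subsection{Technical overview}

The construction first gives up the MDS property. We place many copies of a short code on random groups of nodes. For every helper set, almost all copies see their share of the helpers and can be repaired separately. A sparse outer code recovers the other copies. The result is nearly MDS: its projection to any $k$ nodes has codimension at most some small $g$. We add $g$ generic vectors and pass to a generic subcode, which is exactly MDS. During repair, $O(g)$ additional symbols reveal the contribution of the added vectors. Since $g/n$ is only polylogarithmic in $\ell$, this cost is small.

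The placement and the outer code follow the method of Alon, Edmonds, and Luby~\cite{AEL95} for nearly MDS codes. Layered regenerating codes~\cite{TSAVK15} also spread short codes over subsets of nodes. Our short code adapts the product structure of~\cite{SAK15,YB17b}, and it repairs failures in stages as in~\cite{YB17a}.

The lower bound is a compression argument. A scheme close to the local optimum downloads at most $b$ symbols from almost every helper. We show that these downloads are almost all determined by a few dual codewords lying in fixed spaces of small dimension. The failure set can then be read from the zero pattern of $n$ low-degree polynomials in $O((\rho+1)\ell^2)$ variables. By the bound of R\'onyai, Babai, and Ganapathy~\cite{RBG01}, there are too few patterns to account for all failure sets.

For a bounded family we use the monomial boxes of asymptotic interference alignment~\cite{CJMRS13}. The monomials index the $r$ parity checks of a scalar code instead of the symbols of a node. The size of the box is therefore paid for by $r$ and not by $\ell$.

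\subsection{Organization}

Section~\ref{sec:pre} fixes the model and computes the local optimum. Section~\ref{sec:upper} constructs the codes. Section~\ref{sec:lower} proves the lower bound and the tradeoff. Section~\ref{sec:few} treats bounded families, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

Write $[n]=\{1,\dots,n\}$ and let $1\le k<n$. An $(n,k,\ell)$ MDS array code over a field $\F$ is a subspace $\cC\subseteq(\F^\ell)^n$ whose projection to any $k$ nodes is bijective. Its dual $\cC^\perp$ is an $(n,r,\ell)$ MDS array code. We denote the projection to node $j$ by $\pi_j$.

An \emph{$(h,d)$-instance} consists of disjoint sets $\cH,\cD\subseteq[n]$ of sizes $h\ge1$ and $d\ge k$. In a linear repair scheme, each of the $h\ell$ lost symbols is a linear combination of downloaded linear forms. These $h\ell$ relations span a subspace $W\subseteq\cC^\perp$ that is supported on $\cH\cup\cD$ and projects bijectively to $\cH$. Conversely, every such \emph{repair space} gives a scheme in which helper $j$ sends $b_j=\dim\pi_j(W)$ symbols. Let $\beta_\cC(\cH,\cD)$ be the minimum of $\sum_{j\in\cD}b_j$ over all repair spaces. This is the model of~\cite{ZLH26}, except that a helper may send nothing.

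A \emph{generic} choice of parameters is one that avoids the zeros of the finitely many nonzero polynomials arising in the argument. Their number and degrees are bounded in terms of the code parameters, so such a choice exists over every sufficiently large field. In particular, a rank lower bound holds generically if it holds for one choice. A matrix whose nonzero entries are independent parameters has full column rank generically if its columns can be matched to distinct rows through nonzero entries.

In the notation~\eqref{eq:param} we have $0\le\rho<s$, $b\le\ell$, and
\begin{equation}\label{eq:loc}
 \bloc=h\ell+b(k-h)=\bcut+\frac{\rho(k-h)}{s}.
\end{equation}
The inequality in the next lemma is an integral form of the Singleton-type constraint of~\cite{ZLH26}.

\begin{lemma}[Local optimum]\label{lem:local}
Let $h\le k$. A repair space with $B=\{j\in\cD:b_j>b\}$ has bandwidth at least
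\[
 \bloc+\min\{|B|,k-h\}.
\]
Over a sufficiently large field, each single instance has bandwidth $\bloc$ in some MDS code.
\end{lemma}

\begin{proof}
A nonzero word of $W$ has at least $k+1$ nonzero nodes, all among the $k+s$ nodes of $\cH\cup\cD$. It cannot vanish on $s$ helpers, so any $s$ of the numbers $b_j$ sum to at least $h\ell$. Apply this to the $s$ smallest. The other $d-s=k-h$ numbers are then at least $b$, and $\min\{|B|,k-h\}$ of them exceed $b$. Now use~\eqref{eq:loc}.

For attainability, choose subspaces $S_j\subseteq\F^\ell$ of dimension $\ell$ on $\cH$, dimension $b-1$ on $\rho$ helpers, dimension $b$ on the other helpers, and dimension $0$ elsewhere. Any $r$ nodes include at least $s$ nodes of $\cH\cup\cD$, so their dimensions sum to at least $bs-\rho=h\ell$. Take a parity-check matrix with $h\ell$ generic rows in $\bigoplus_jS_j$ and $(r-h)\ell$ unrestricted generic rows. It is invertible on any $r$ nodes, and its first $h\ell$ rows span the required repair space.
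\end{proof}

\section{Near-Optimal Repair of All Instances}\label{sec:upper}

All fields in this section are sufficiently large. We use the expression $\bcut=dh\ell/s$ also when $h>k$. Note that $\bcut\ge\ell$ always holds, because $dh\ge d-1+h\ge s$.

\begin{definition}[Efficient code]
An $(n,k,\ell)$ MDS array code is \emph{$(\delta,\varepsilon,A)$-efficient} if, in every instance with $d\ge k+\delta n$, the failed nodes are determined by a set of at most $(1+\varepsilon)\bcut+An$ symbols stored on the helpers.
\end{definition}

\subsection{A code with polynomial sub-packetization}

\begin{lemma}[Short code]\label{lem:short}
For all $n>k$ and $0<\varepsilon\le1$, there is a $(\delta,\varepsilon,0)$-efficient $(n,k,\ell)$ code with $\ell\le(2n/\varepsilon)^{\lceil1/\delta\rceil}$.
\end{lemma}

\begin{proof}
Let $u=\lceil\delta n\rceil$ and $m=\lceil n/u\rceil\le\lceil1/\delta\rceil$. Let $N$ be the least multiple of $u$ with $N\ge n/\varepsilon$, so $N\le2n/\varepsilon$. Divide the nodes into $m$ classes of size at most $u$, and let $y(j)$ be the class of node $j$. Give node $j$ a set $X_j\subseteq[N]$ of size $N/u$, with the sets in each class disjoint.

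Index the symbols of a node by $x\in[N]^m$, so $\ell=N^m$. For each $x$ impose $r$ parity checks with generic coefficients. They involve symbol $x$ of every node. If $x_{y(j)}\in X_j$, they also involve every symbol of node $j$ whose index differs from $x$ only in coordinate $y(j)$. For any $r$ nodes, their symbols of index $x$ can be matched to the checks of index $x$. Hence the code is MDS.

Consider an instance with $d-k\ge u$. Let $h_y$ be the number of failures in class $y$, and put $s_y=d-k+h_1+\dots+h_y$. For each failed node $j$ of class $y$, choose $X'_j\subseteq X_j$ of size $\lceil N/s_y\rceil$. This is possible since $s_y\ge u$. Let $R_y$ consist of the indices $x$ for which $x_y$ lies in one of these sets. Read the symbols with indices in $R=R_1\cup\dots\cup R_m$ from every helper.

We repair the classes in order, using the checks with indices in $R_y$ at stage $y$. Apart from the failed nodes of class $y$, every node enters these checks only through symbols with indices in $R_y$. Indeed, changing a coordinate other than $y$ preserves $R_y$, and the sets $X_j$ of class $y$ are disjoint. The unknowns are therefore
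\begin{itemize}
\item all symbols of the failed nodes of class $y$, and
\item the symbols with indices in $R_y$ of $r-s_y$ further nodes, namely the later failures and the nodes outside $\cH\cup\cD$.
\end{itemize}
Match each unknown of the second kind to a check of its own index. This leaves $s_y$ checks at each index of $R_y$. On each line in direction $y$, match the $N$ symbols of a failed node $j$ of class $y$ to the $s_y|X'_j|\ge N$ remaining checks on that line with $x_y\in X'_j$. The system thus has full column rank, and stage $y$ succeeds.

The density of $R_y$ is at most $h_y/s_y+h_y/N$, and these sets depend on different coordinates. Since $\prod_y(1-h_y/s_y)=(d-k)/s$, we get
\[
 \frac{|R|}{\ell}\le1-\prod_{y=1}^m\Bigl(1-\frac{h_y}{s_y}\Bigr)+\frac hN=\frac hs+\frac hN\le(1+\varepsilon)\frac hs .
 \qedhere
\]
\end{proof}

\subsection{Completion and placement}

The next lemma restores the MDS property without changing which symbols are read.

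\begin{lemma}[MDS completion]\label{lem:complete}
Let $\cC_0\subseteq(\F^\ell)^n$ be a subspace whose projection to any $k$ nodes has dimension at least $k\ell-g$. For each instance in some family, let $T$ be a set of helper symbols that determines the failed nodes in $\cC_0$ and supports $g$ linearly independent words of $\cC_0^\perp$. Then there is an $(n,k,\ell)$ MDS array code in which each of these sets $T$ still determines the failed nodes.
\end{lemma}

\begin{proof}
Choose a generic linear map $U:\F^g\to(\F^\ell)^n$. Then $\cC_0+\operatorname{im}U$ projects onto any $k$ nodes. Also, for each instance, the $g$ given checks composed with $U$ form an invertible matrix. Let $\cC$ be spanned by $k\ell$ generic vectors of $\cC_0+\operatorname{im}U$. This code is MDS.

Write a codeword as $c=c_0+Uv$ with $c_0\in\cC_0$. Applying the $g$ checks to $c|_T$ gives $v$. We then know $c_0|_T$, hence $c_0|_\cH$, and hence $c|_\cH$.
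\end{proof}

Suppose that each of $n$ nodes holds $L$ \emph{blocks}. A \emph{group} is a set of $n_0$ blocks, several of which may lie on one node. Given $0<\eta\le1$ and $S\subseteq[n]$, call a group \emph{$S$-heavy} if more than $(|S|/n+\eta)n_0$ of its blocks lie on $S$. The following two lemmas are standard probabilistic arguments.

\begin{lemma}[Balanced groups]\label{lem:groups}
Let $Mn_0\le nL$, $\eta^2n_0\ge\ln(eL)$, and $z\ge2n/(\eta^2n_0)$. There are $M$ disjoint groups such that, for every $S\subseteq[n]$, fewer than $z$ of them are $S$-heavy.
\end{lemma}

\begin{proof}
Choose the groups uniformly at random. Hoeffding's inequality~\cite{Hoe63} states that, in a sample of size $t$ drawn without replacement, the marked fraction exceeds its mean by at least $\eta$ with probability at most $e^{-2\eta^2t}$. So $z$ specified groups are all $S$-heavy with probability at most $e^{-2\eta^2n_0z}$. As $M/z\le L$, the total failure probability is at most
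\[
 2^n(eL)^ze^{-2\eta^2n_0z}\le2^ne^{-\eta^2n_0z}\le2^ne^{-2n}<1 .
 \qedhere
\]
\end{proof}

\begin{lemma}[Outer cells]\label{lem:cells}
Let $w$ divide $M$, and let $M\ge100w^2z$. There are three partitions of $[M]$ into cells of size $w$ such that any set of at most $z$ elements can be matched to distinct cells containing them. Cells of different partitions count as distinct.
\end{lemma}

\begin{proof}
Choose the partitions independently at random. If Hall's condition fails, then for some $1\le i\le z$ there are $i$ elements all of whose cells belong to a family of $i$ cells. This has probability at most
\[
 \sum_{i=1}^z\binom Mi\binom{3M/w}{i}\Bigl(\frac{iw}M\Bigr)^{3i}
 \le\sum_{i=1}^z\Bigl(\frac{3e^2w^2i}{M}\Bigr)^i\le\sum_{i\ge1}4^{-i}<1 .
 \qedhere
\]
\end{proof}

\subsection{From short codes to long codes}

\begin{proposition}[Lifting]\label{prop:lift}
There is $C_1=C_1(\delta)$ with the following property. Let $0<\eta\le\delta/8$ and $k\le(1-\delta)n$. Put
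\[
 n_0=\lceil\eta^{-2}\ln(e\ell)\rceil,\qquad k_0=\lceil(k/n+2\eta)n_0\rceil ,
\]
and assume $n\ge n_0$. If there is a $(\delta/2,\eta,0)$-efficient $(n_0,k_0,\ell_0)$ code, then there is a $(\delta,17\eta/\delta,C_1\eta^{-4}\ell_0)$-efficient $(n,k,\ell)$ code.
\end{proposition}

\begin{proof}
We have $\eta n_0\ge8$, so $k_0\le(k/n+3\eta)n_0<n_0$. If $\ell\le C_1\eta^{-4}\ell_0$, any MDS code works, since we may read $k$ whole nodes. Otherwise put
\[
 L=\lfloor\ell/\ell_0\rfloor,\qquad w=\lceil12/\eta\rceil,\qquad z=\lceil2n/(\eta^2n_0)\rceil,\qquad g=(n+wn_0+2zn_0)\ell_0 .
\]
Then $zn_0\le3n/\eta^2$ and $g\le8n\ell_0/\eta^2$. Let $M$ be the largest multiple of $w$ with $Mn_0\le nL$. Since $M\ge(L-w)n/n_0$, a large enough $C_1$ ensures
\begin{equation}\label{eq:room}
 M\ge100w^2z,\qquad M-z\ge\lceil2g/(\delta n_0\ell_0)\rceil .
\end{equation}

\emph{Step 1: a nearly MDS code.}
Divide each node into $L$ blocks of $\ell_0$ symbols and a remainder. Choose $M$ groups by Lemma~\ref{lem:groups}, and three partitions of the groups into cells by Lemma~\ref{lem:cells}. Identify the short code with $\F^\kappa$, where $\kappa=k_0\ell_0$. Let $\cC_1$ consist of the words that carry a short codeword $c_p$ on each group $p$ and vanish outside the groups. At most $(n+wn_0)\ell_0$ symbols lie outside the groups. Define $\cC_0\subseteq\cC_1$ by the equations
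\begin{equation}\label{eq:outer}
 \sum_{p\in Q}\Gamma_{Q,p}\,c_p=0\qquad\text{for every cell }Q,
\end{equation}
where the $\Gamma_{Q,p}$ are generic $\kappa\times\kappa$ matrices.

\emph{Step 2: projections to $k$ nodes.}
Fix a set $I$ of $k$ nodes, and call a group \emph{light} if it is not $I$-heavy. Let $E$ be the set of symbols on $I$ that lie in light groups. Then
\[
 |E|\ge k\ell-(n+wn_0+zn_0)\ell_0 .
\]
A light group has at most $k_0-\eta n_0$ blocks on $I$. Hence $\cC_1$ projects onto $\F^E$, and the kernel $K$ contains a space of dimension at least $\eta n_0\ell_0$ supported on each light group. In that space choose three independent subspaces of dimension at least $\eta n_0\ell_0/6$, and assign one to each cell containing the group.

Call a cell light if at least $w/2$ of its groups are light. The subspaces assigned to a light cell have total dimension at least $w\eta n_0\ell_0/12\ge\kappa$. We can specialize the matrices of each light cell so that they map its own subspaces onto $\F^\kappa$ and annihilate the subspaces assigned to other cells. Thus, generically, the equations of the light cells are independent on $K$. The subcode of $\cC_1$ defined by these equations still projects onto $\F^E$.

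At most $6z/w\le z$ cells are not light. Their equations lower the dimension of the projection by at most $z\kappa$. Therefore the projection of $\cC_0$ to $I$ has dimension at least $k\ell-g$.

\emph{Step 3: repair in typical groups.}
Fix an instance with $d\ge k+\delta n$. Call a group \emph{typical} if it is not $([n]\setminus\cD)$-heavy. It then has at least $d_0=\lceil(d/n-\eta)n_0\rceil$ blocks on helpers, and
\[
 d_0\le\frac{dn_0}n,\qquad d_0-k_0\ge\Bigl(\frac{d-k}n-4\eta\Bigr)n_0\ge\frac{\delta n_0}2 .
\]
If a typical group $p$ has $h_p$ failed blocks, we repair them from $d_0$ helper blocks by reading at most $(1+\eta)\ell_0f(h_p)$ symbols, where
\[
 f(x)=\frac{d_0x}{d_0-k_0+x}.
\]
The function $f$ is increasing and concave, with $f(0)=0$. There are at most $nL/n_0$ groups, and $\sum_ph_p\le hL$. The total for the typical groups is therefore at most
\[
 (1+\eta)\ell_0\frac{nL}{n_0}f\Bigl(\frac{hn_0}n\Bigr)
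 \le(1+\eta)\frac{dh\ell}{s-4\eta n}
 \le\Bigl(1+\frac{17\eta}\delta\Bigr)\bcut .
\]
The last step uses $4\eta n/s\le4\eta/\delta\le1/2$.

\emph{Step 4: the other groups.}
Fewer than $z$ groups are not typical. Match them to distinct cells. The equations~\eqref{eq:outer} of these cells form a square system in their short codewords. It is generically invertible, as one sees by taking identity matrices on the matching and zero matrices elsewhere. It involves at most $zw$ typical groups, each of which can be decoded from $k_0$ helper blocks. This costs at most $zwn_0\ell_0=O(\eta^{-3}n\ell_0)$ symbols. All failed nodes of $\cC_0$ are now determined.

\emph{Step 5: completion.}
Any $d_0$ helper blocks of a typical group support $(d_0-k_0)\ell_0\ge\delta n_0\ell_0/2$ independent checks of the short code. By~\eqref{eq:room}, reading at most $2g/\delta+n_0\ell_0$ further symbols therefore supplies $g$ independent words of $\cC_0^\perp$. For large $C_1$, Steps 4 and 5 together read at most $C_1\eta^{-4}\ell_0n$ symbols. Lemma~\ref{lem:complete} finishes the proof.
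\end{proof}

Applying the proposition twice gives the main construction.

\begin{theorem}[One code for all instances]\label{thm:upper}
For every $\delta\in(0,1)$ there is $C$ such that, for all $n>k$, $\ell\ge1$, and $0<\varepsilon\le1$, the following holds over every sufficiently large field. There is an $(n,k,\ell)$ MDS array code in which every instance with $d\ge k+\delta n$ is repaired by reading at most
\[
 (1+\varepsilon)\bcut+n\lg\ell\,(\varepsilon^{-1}\lg\lg\ell)^C
\]
symbols.
\end{theorem}

\begin{proof}
We may assume $k\le(1-\delta)n$, since otherwise there is no such instance. Put $\eta=\varepsilon\delta/17$ and $n_0=\lceil\eta^{-2}\ln(e\ell)\rceil$.

Suppose that, for all $k'<n'\le n_0$, there is a $(\delta/2,\eta,0)$-efficient $(n',k',\ell_0)$ code with $\ell_0\le\Lambda$. Then there is a
\begin{equation}\label{eq:boot}
 (\delta,\varepsilon,C_1\eta^{-4}\Lambda)\text{-efficient }(n,k,\ell)\text{ code.}
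\end{equation}
For $n\ge n_0$ this is Proposition~\ref{prop:lift}. For $n<n_0$, stack $\lfloor\ell/\ell_0\rfloor$ copies of the assumed $(n,k,\ell_0)$ code with fewer than $\ell_0$ scalar Reed--Solomon codes.

By Lemma~\ref{lem:short} we may take $\Lambda=(2n_0/\eta)^{\lceil2/\delta\rceil}$. This proves that, for all parameters, there is a $(\delta,\varepsilon,(\varepsilon^{-1}\lg\ell)^{C_2(\delta)})$-efficient code.

Apply this intermediate result with $\delta/2$ and $\eta/2$, at any length $n'\le n_0$, and at sub-packetization
\[
 \Lambda=\lceil n_0y^{C_3}\rceil,\qquad y=\eta^{-1}\lg n_0\ge2 .
\]
Since $\lg\Lambda\le(C_3+2)y$, its additive term is at most $n_0(2(C_3+2)y^2)^{C_2(\delta/2)}$. This is at most $\eta\Lambda/2$ when $C_3$ is large in terms of $\delta$. Every instance of this short code has $\bcut\ge\Lambda$, so the code is $(\delta/2,\eta,0)$-efficient. Use~\eqref{eq:boot} with the new $\Lambda$. The theorem follows from $n_0=O(\eta^{-2}\lg\ell)$ and $\lg n_0=O(\eta^{-1}\lg\lg\ell)$.
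\end{proof}

\section{Global Lower Bounds}\label{sec:lower}

We use the following result of R\'onyai, Babai, and Ganapathy.

\begin{lemma}[Zero patterns~\cite{RBG01}]\label{lem:zero}
Let $f_1,\dots,f_n$ be polynomials of degree at most $\ell$ in at most $N$ variables over a field. As the point $\xi$ varies, the set $\{j:f_j(\xi)\ne0\}$ takes at most $\binom{n\ell+N}{N}$ values.
\end{lemma}

\subsection{The local--global gap}

\begin{theorem}[Most instances miss the local optimum]\label{thm:lower}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $\cC$ be an $(n,k,\ell)$ MDS array code over any field. Assume~\eqref{eq:regime} and $(\rho+1)\ell^3\le ch$. Then
\[
 \beta_\cC(\cH,\cD)>\bloc+ch
\]
for all but a fraction $e^{-ch}$ of the $(h,d)$-instances.
\end{theorem}

\begin{proof}
Take $c\le\delta/12$, to be decreased at the end. Condition on $\cH\cup\cD$ and puncture the other nodes. This preserves~\eqref{eq:regime}, so we may assume $n=h+d$ and $s=r$. Repair spaces persist under field extension, so we may assume that $\F$ is infinite. The hypothesis gives $1\le ch\le\delta n/12$. It also gives $b<\ell$, because $b=\ell$ would imply $\rho=(d-k)\ell\ge\delta n$.

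Fix a set $R$ of $r+\lfloor\delta n/2\rfloor$ nodes. Let $\cF$ be the family of $h$-sets $\cH\subseteq[n]\setminus R$ that have a repair space of bandwidth at most $\bloc+ch$. By averaging over $R$, it suffices to show that $\cF$ contains at most a fraction $e^{-ch}$ of the $h$-subsets of $[n]\setminus R$.

\emph{Step 1: reference sets.}
Fix such a repair space $W$ for each $\cH\in\cF$, and let $B=\{j\in\cD:b_j>b\}$. Lemma~\ref{lem:local} gives $|B|\le ch$. Since $b<\ell$,
\begin{equation}\label{eq:detect}
 \dim\pi_j(W)\ge b+1\quad\Longleftrightarrow\quad j\in\cH\cup B .
\end{equation}
We have $|R\setminus B|\ge r+\delta n/4$. Let $J$ consist of the first $r$ elements of $R\setminus B$. By a fixed rule, split $J$ into $t=\lceil8/\delta\rceil$ parts $J_1,\dots,J_t$ of size at most $\lceil r/t\rceil\le\delta n/4$. Let $Z_a$ consist of the first $r-\rho-1$ elements of $R\setminus(B\cup J_a)$, and put
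\[
 V_a=\{v\in\cC^\perp:\pi_j(v)=0\text{ for all }j\in Z_a\}.
\]
Then $\dim V_a=(\rho+1)\ell$. All these objects depend on $\cH$ only through $B$.

\emph{Step 2: a short description of the downloads on $J$.}
Let $W_a=W\cap V_a$. Since $b_j\le b$ on $Z_a$,
\[
 \dim W_a\ge h\ell-b(r-\rho-1)=(b-1)(\rho+1)+1 .
\]
By the MDS property, $W_a$ projects injectively to any $\rho+1$ nodes outside $Z_a$. Hence at most $\rho$ nodes $j\in J_a$ have $\dim\pi_j(W_a)<b$. Let $X_a$ be a matrix whose $b$ columns are generic words of $W_a$. At every other node $j\in J_a$, the columns of $\pi_jX_a$ form a basis of $\pi_j(W)$.

The space $W$ embeds in $\bigoplus_{j\in J}\pi_j(W)$ with codimension at most $br-h\ell=\rho$. Its image has a complement spanned by at most $\rho$ vectors, each supported on one node. After these nodes are deleted, the projection of $W$ is onto.

Combining the exceptions, we obtain $P\subseteq J$ with $|P|\le(t+1)\rho$ such that
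\begin{itemize}
\item $W$ projects onto $\bigoplus_{j\in J\setminus P}\pi_j(W)$, and
\item the columns of $\pi_jX_a$ form a basis of $\pi_j(W)$ for every $j\in J_a\setminus P$.
\end{itemize}

\emph{Step 3: one test for all members of $\cF$.}
Let $U$ range over the matrices with $b+1$ columns in $W$, and let $Q$ range over $\F^{(b+1)\times\ell}$. By~\eqref{eq:detect},
\[
 \prod_{j\in\cH\cup B}\det(Q\,\pi_jU)
\]
is a nonzero polynomial in $(U,Q)$. The equations
\begin{equation}\label{eq:Y}
 \pi_jU=(\pi_jX_a)Y_j\qquad(a\in[t],\ j\in J_a\setminus P)
\end{equation}
define matrices $Y_j\in\F^{b\times(b+1)}$. By Step 2, the linear map $U\mapsto(Y_j)_{j\in J\setminus P}$ is onto. Extend the entries of the $Y_j$ to a coordinate system for $U$, and fix the additional coordinates so that the product remains a nonzero polynomial in the $Y_j$ and $Q$.

There is one such polynomial for each $\cH\in\cF$. Since $\F$ is infinite, we can fix a single tuple $(Y_1,\dots,Y_n,Q)$ at which none of them vanishes. For every $\cH\in\cF$ there is then a matrix $U$ with columns in $W$ that satisfies~\eqref{eq:Y} and
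\begin{equation}\label{eq:pattern}
 \{j\in[n]:\det(Q\,\pi_jU)\ne0\}=\cH\cup B .
\end{equation}

\emph{Step 4: counting.}
Fix $B$ and $P$. Let $\xi$ consist of arbitrary matrices $X_a$ with $b$ columns in $V_a$, for $a\in[t]$, together with arbitrary blocks $\pi_jU$ for $j\in P$. It ranges over a vector space of dimension at most
\[
 t(\rho+1)\ell b+(t+1)\rho\ell(b+1)\le N:=(2t+1)(\rho+1)\ell^2 .
\]
A word of $\cC^\perp$ is freely determined by its restriction to $J$. Thus~\eqref{eq:Y} defines a matrix $U(\xi)$ with columns in $\cC^\perp$ that depends \emph{linearly} on $\xi$. The $n$ polynomials $\det(Q\,\pi_jU(\xi))$ have degree at most $b+1\le\ell$. By~\eqref{eq:pattern}, distinct members of $\cF$ with the given $B$ and $P$ produce distinct zero patterns. Lemma~\ref{lem:zero} gives
\[
 |\cF|\le\binom n{\le ch}\binom n{\le(t+1)\rho}\binom{n\ell+N}N ,
\]
where $\binom n{\le v}=\sum_{i\le v}\binom ni\le(en/v)^v$ for $0<v\le n$.

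Put $x=n/h\ge1$ and $\gamma=(2t+1)c$, and take $c$ small enough that $\gamma\le1$. Each of the first two factors is at most $(ex/\gamma)^{\gamma h}$. As $N\le\gamma h/\ell$ and $\ell^{2/\ell}\le3$, the third is at most
\[
 (2ex\ell^2/\gamma)^{\gamma h/\ell}\le(6ex/\gamma)^{\gamma h}.
\]
Hence $|\cF|\le(6ex/\gamma)^{3\gamma h}\le(2x)^{\delta h/8}$ once $c$ is small in terms of $\delta$. On the other hand, $n-|R|\ge h+\delta n/2$, so
\[
 \binom{n-|R|}h\ge(1+\delta x/2)^h\ge(2x)^{\delta h/4}
\]
by Bernoulli's inequality. The ratio is at most $2^{-\delta h/8}\le e^{-ch}$.
\end{proof}

\subsection{The bandwidth--sub-packetization tradeoff}

When $\rho$ is large, the local bound already exceeds $\bcut$. When $\rho$ is small, Theorem~\ref{thm:lower} applies. The next result therefore needs no assumption on $\rho$.

\begin{corollary}[Tradeoff]\label{cor:tradeoff}
For every $\delta\in(0,1)$ there are $c',C'>0$ such that, under~\eqref{eq:regime} and for $1/n\le\varepsilon\le1$,
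\[
 c'\max\Bigl\{\frac nh,\ \varepsilon^{-1/4}\Bigr\}\le\ell^*(\varepsilon)\le\frac nh\,\lg\frac nh\,\Bigl(\varepsilon^{-1}\lg\lg\frac nh\Bigr)^{C'}.
\]
\end{corollary}

\begin{proof}
Under~\eqref{eq:regime} we have $h\ell\le\bcut\le h\ell/\delta$.

For the upper bound, put $x=n/h$, $y=\varepsilon^{-1}\lg\lg x\ge2$, and $\ell=\lfloor x(\lg x)y^{C'}\rfloor$. Then $\lg\ell\le2C'y\lg x$ and $\lg\lg\ell\le3C'y$. In Theorem~\ref{thm:upper} with accuracy $\varepsilon/2$, the additive term is at most $2C'y(6C'y^2)^Cn\lg x$. For large $C'$ this is at most
\[
 \tfrac14y^{C'-1}n\lg x\le\varepsilon h\ell/2\le\varepsilon\bcut/2 .
\]

For the lower bound, suppose that a code repairs all $(h,d)$-instances with bandwidth at most $(1+\varepsilon)\bcut$. By Lemma~\ref{lem:local} and~\eqref{eq:loc},
\[
 \delta n\le\bloc\le2h\ell/\delta,\qquad \delta\rho\le\bloc-\bcut\le\varepsilon h\ell/\delta .
\]
The first inequality gives $\ell\ge\delta^2n/(2h)$. Since $\varepsilon n\ge1$, it also gives $1\le2\varepsilon h\ell/\delta^2$. Thus $\rho+1\le3\varepsilon h\ell/\delta^2$.

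Let $c$ be the constant of Theorem~\ref{thm:lower}. If $3\varepsilon\ell^4\le c\delta^2$, then $(\rho+1)\ell^3\le ch$ and $\varepsilon\bcut\le ch$. Some instance would need more than $\bcut+ch\ge(1+\varepsilon)\bcut$ symbols, a contradiction. Hence $\ell>(c\delta^2/(3\varepsilon))^{1/4}$.
\end{proof}

\begin{remark}[Fixed sub-packetization]
Assume~\eqref{eq:regime} and $h\ge\delta n$, fix $\ell$, and let $n$ be large. Over large fields, the best worst-case ratio of bandwidth to $\bcut$ lies between $1+\Omega(\ell^{-4})$ and $1+O(\ell^{-a})$ for some $a=a(\delta)>0$. The first bound follows from Corollary~\ref{cor:tradeoff}. The second is Theorem~\ref{thm:upper} with $\varepsilon=\ell^{-1/(2C)}$.
\end{remark}

\section{Bounded Families of Instances}\label{sec:few}

The proof of Theorem~\ref{thm:lower} uses exponentially many failure sets. We now show that no bounded family forces a linear gap, provided that $\rho$ is not too small.

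\subsection{A polynomial construction}

\begin{theorem}[Asymptotic compatibility]\label{thm:few}
Let $\Delta=\ell\lceil(m+4\ell)r^{1-1/m}\rceil$. Let $(\cH_a,\cD_a)$, $a\in[m]$, be instances, possibly of different sizes, each with $h\le k$ and $\rho\ge\Delta$. Over every sufficiently large field there is an $(n,k,\ell)$ MDS array code that repairs each of them with bandwidth at most its local optimum plus $\Delta$. The code consists of $\ell$ copies of one scalar MDS code.
\end{theorem}

\begin{proof}
\emph{The code.}
Let $L=\lfloor r^{1/m}\rfloor$. Let $\cP\subseteq\F[x_1,\dots,x_m]$ be spanned by $r$ monomials of individual degrees at most $L$, including all monomials of individual degrees less than $L$. Give node $j$ a linear functional
\[
 \phi_j=\phi_{j,1}\otimes\dots\otimes\phi_{j,m},
\]
where $\phi_{j,a}$ acts on polynomials in $x_a$ of degree at most $L$. If $j\notin\cH_a$, let $\phi_{j,a}$ be evaluation at a generic point. If $j\in\cH_a$, let it be a generic functional. Applying $\phi_j$ entrywise, define
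\[
 \cC^\perp=\{(\phi_j(\mathbf g))_{j\in[n]}:\mathbf g\in\cP^\ell\}.
\]
Any $r$ of the $\phi_j$ can be specialized to evaluations at an interpolation set for $\cP$. So $\cC^\perp$ and $\cC$ are MDS.

\emph{The repair space.}
Fix $a$, and drop the index from $x_a,\cH_a,\cD_a$. Choose distinct $\omega_1,\dots,\omega_\ell\in\F$. By interpolation, there is an $\ell\times b$ matrix $E(x)$ of degree less than $\ell$ such that $E(\omega_t)$ has as columns the unit vectors $e_t,\dots,e_{t+b-1}$, with indices modulo $\ell$. Let $\cQ$ consist of the polynomials of degree at most $L-\ell$ in $x$ and less than $L$ in each other variable. For $\mathbf f=(f_1,\dots,f_b)\in\cQ^b$ we have $E\mathbf f\in\cP^\ell$. If $j\notin\cH$, then $\phi_{j,a}$ is evaluation at some $\theta_j$, and
\begin{equation}\label{eq:align}
 \phi_j(E\mathbf f)=E(\theta_j)\,\phi_j(\mathbf f).
\end{equation}

Choose a set $\cD'$ of $\rho-\Delta$ helpers. Split each of $\cH$ and $\cD'$ into batches of $b$ nodes, with the last batch possibly smaller. Let $i(j)\in[b]$ be the position of $j$ in its batch. We claim that the linear map
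\[
 \Psi:\mathbf f\longmapsto\Bigl(\bigl(\phi_j(E\mathbf f)\bigr)_{j\in\cH},\ \bigl(\phi_j(\mathbf f)\bigr)_{j\notin\cH\cup\cD},\ \bigl(\phi_j(f_{i(j)})\bigr)_{j\in\cD'}\Bigr)
\]
is onto. Given the claim, choose a subspace of $\cQ^b$ on which the first component is bijective and the other two vanish. By~\eqref{eq:align}, the corresponding dual words form a repair space with $b_j\le b$ on $\cD$ and $b_j\le b-1$ on $\cD'$. Its bandwidth is at most $bd-(\rho-\Delta)=\bloc+\Delta$.

\emph{Surjectivity.}
It suffices to find one specialization of the functionals for which $\Psi$ is onto. First consider the map
\begin{equation}\label{eq:batch}
 (\F^b)^\ell\to(\F^\ell)^b,\qquad(v_1,\dots,v_\ell)\longmapsto\Bigl(\sum_{t=1}^\ell\omega_t^{\,i-1}E(\alpha_t)v_t\Bigr)_{i\in[b]} .
\end{equation}
When $\alpha_t=\omega_t$ for all $t$, it splits into $\ell$ Vandermonde systems of order $b$. It is therefore invertible for generic $\alpha_1,\dots,\alpha_\ell$.

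Fix a grid with $L$ values in each variable other than $x$. It defines $L^{m-1}$ lines in direction $x$. A polynomial of $\cQ$ can take arbitrary values on any set with at most $L-\ell+1$ points on each of these lines. We allocate distinct points with generic $x$-coordinates as follows:
\begin{itemize}
\item $\ell$ points on a common line for each batch of $\cH$;
\item one point for each of the $r-s$ nodes outside $\cH\cup\cD$;
\item one point for each batch of $\cD'$.
\end{itemize}
Since $h\ell=bs-\rho$ and $L^m\ge r-mr^{1-1/m}$, the number of points is
\[
 \ell\Bigl\lceil\frac hb\Bigr\rceil+r-s+\Bigl\lceil\frac{\rho-\Delta}b\Bigr\rceil
 \le r-\frac\Delta b+\ell+1
 \le r-(m+2\ell)r^{1-1/m}
 \le L^{m-1}(L-2\ell).
\]
In particular $L>2\ell$. Greedy allocation succeeds, because some line always has at most $L-2\ell$ allocated points.

For a node outside $\cH\cup\cD$ or in $\cD'$, specialize $\phi_j$ to evaluation at its allocated point. For a failed node whose batch has points $p_1,\dots,p_\ell$, take
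\[
 \phi_j(f)=\sum_{t=1}^\ell\omega_t^{\,i(j)-1}f(p_t).
\]
This functional has the permitted form, since the points differ only in $x$. The values of $\mathbf f$ at the allocated points are arbitrary, and~\eqref{eq:batch} is invertible for each batch. Hence $\Psi$ is onto. A generic choice of the functionals works for all $m$ instances at once.
\end{proof}

\subsection{An example}

Let $\ell=2$, $k=4n/5$, $h=\lfloor(1/10-\tau)n\rfloor$, and $d=n-h$, where $\tau>0$ is a sufficiently small constant. Then $b=1$, $\rho=2\tau n+O(1)$, and $\bloc=k+h\le0.9n$. Conventional repair downloads $1.6n$ symbols.

By Theorem~\ref{thm:few}, any fixed number of failure sets, for instance ten disjoint racks of $h$ nodes, can be repaired by one code with bandwidth $k+h+o(n)$. By Theorem~\ref{thm:lower} with $\delta=1/10$, every code with $\ell=2$ needs $k+h+\Omega(n)$ symbols for almost all failure sets of that size. By Theorem~\ref{thm:upper}, a larger constant $\ell$ brings all failure sets within any prescribed factor $1+\varepsilon$ of the cut-set bound.

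\section{Conclusion}\label{sec:conclusion}

In the regime~\eqref{eq:regime} and over large fields, near-optimal repair of all instances requires only slightly more sub-packetization than near-optimal repair of one. For fixed accuracy both thresholds are $n/h$, up to a factor nearly logarithmic in $n/h$. For linearly many failures the global threshold is bounded independently of $n$, and it is polynomial in $1/\varepsilon$ from both sides for $\varepsilon\ge1/n$. At fixed $\ell$ a linear local--global gap can remain, even when every bounded family of instances is asymptotically compatible.

Three questions remain. The first is whether Lemma~\ref{lem:complete} can be replaced by an algebraic construction over fields of polynomial size. The second is whether the logarithmic factor in Corollary~\ref{cor:tradeoff} is necessary. The third concerns the exponent of $\varepsilon$: our upper exponent grows as the rate approaches one, while our lower exponent does not.

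\end{document}
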